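\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ldbl}{\{\!\!\{}
\newcommand{\rdbl}{\}\!\!\}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\WL}{\mathsf{WL}}
\newcommand{\FWL}{\mathcal{F}\text{-}\mathsf{WL}}
\newcommand{\MPNNs}{\mathsf{MPNN}\text{s}}
\newcommand{\homc}[1]{\mathsf{hom}(#1)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Pattern Trees and the Weisfeiler--Leman Test\\ without Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks whose input includes the homomorphism counts of a set $\F$ of rooted patterns are analysed through a variant of the Weisfeiler--Leman test, called $\FWL$. Barcel\'o, Geerts, Reutter and Ryschkov proved that $d$ rounds of this test distinguish the same vertices, and the same graphs, as homomorphism counts of $\F$-pattern trees of depth at most $d$. We give a self-contained proof of the full theorem that fits on a page. It uses no matrices, interpolation, linear combinations of graphs, tree unfoldings or logic. One observation takes their place: if two sets of vertices have the same total count for every pattern tree, then this remains true when we keep only the vertices at which one chosen tree has its largest count.
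\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Context.}
Message passing neural networks ($\MPNNs$) separate no more vertices or graphs than the one-dimensional Weisfeiler--Leman ($\WL$) test \citep{Morris19,Xu19}. That test, in turn, sees exactly the homomorphism counts of trees \citep{Dvorak10,DGR18}. For instance, it cannot tell a hexagon from two disjoint triangles. To overcome this, \citet{BGRR21} supply every vertex with the homomorphism counts of a set $\F$ of patterns before message passing begins. The resulting networks are bounded by the correspondingly enriched test $\FWL$. The main theorem of their paper identifies what this test sees: the homomorphism counts of \emph{$\F$-pattern trees}, which are trees with copies of patterns attached to their vertices.

The difficulty in such a theorem is that the test records the \emph{multiset} of labels in a neighbourhood, whereas a homomorphism count only records a \emph{sum} over that neighbourhood. The original proof recovers the multiset from the sums by constructing an invertible system of linear equations. Much of its length is spent on counts that are zero, which cannot be avoided in the presence of labels and patterns.

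\paragraph{Our contributions.}
We recover the multiset by repeatedly cutting sets of vertices in two.
\begin{enumerate}
\item We show that two sets of vertices with the same total counts can be matched so that matched vertices have the same individual counts (Lemma~\ref{lem:match}). The argument joins many copies of a single tree, which isolates the vertices where its count is largest. It relies only on the fact that $t^p\to0$ for $0\le t<1$, and zero counts need no separate treatment.
\item We deduce the theorem by one induction on the number of rounds (Theorem~\ref{thm:char}). This induction gives both directions, for vertices and for graphs, with vertex labels and with the exact correspondence between rounds and depth. The set $\F$ need not be finite.
\end{enumerate}
The complete proofs are in Appendix~\ref{app:proofs}. They invoke no result from the literature.

\paragraph{Related Work.}
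Theorem~\ref{thm:char} is due to \citet{BGRR21}, whose proof builds on \citet{Grohe20}. For ordinary trees there are proofs by \citet{Dvorak10} and \citet{DGR18}, a linear-algebraic framework by \citet{GRS22}, and versions for modal logic by \citet{DJR21} and \citet{Comer24}. The counting identities in Section~\ref{sec:prelim} are standard \citep{Lovasz12}, and are also the starting point of \citet{BGRR21}.

Our contribution is the route through Lemma~\ref{lem:match}, and not its statement. The statement also follows from Dedekind's theorem on the linear independence of characters, which \citet{BLR23} apply to homomorphism counts, or from the Vandermonde argument of \citet[Corollary~4.2]{CG20}. Letting the largest term dominate a power sum is a classical device. The closest use of it that we know is by \citet[Lemma~10]{DGR18}, who strip off eigenvalues one by one in their treatment of cycles and paths. Power sums also encode multisets in semiring semantics \citep{BGM24,BDP26}. We apply this device to one tree while carrying a second, arbitrary tree along as a weight, much as \citet{CG20} carry weights through their Vandermonde systems. Section~\ref{sec:compare} compares the proofs in more detail.

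\section{Local Graph Parameters and Pattern Trees}\label{sec:prelim}
We recall the setting of \citet{BGRR21}, with lighter notation.

\paragraph{Graphs.}
Graphs are finite and undirected. Each vertex $x$ has a label $\chi(x)$ and a set of neighbours $N(x)$. Homomorphisms preserve edges and labels, and $\homc{P,G}$ is the number of homomorphisms from $P$ to $G$. A \emph{pattern} $P^r$ is a graph $P$ with a root $r$, and $\homc{P^r,G^v}$ counts the homomorphisms that send $r$ to $v$.

Throughout, we fix a set $\F$ of patterns and two graphs $G$ and $H$, and we let $V$ be the disjoint union of their vertex sets $V_G$ and $V_H$. To compare two vertices of one graph, take $H$ to be a copy of $G$. We regard a rooted graph $T^r$ as a function on $V$, and extend it to subsets $A\subseteq V$ by summing:
\[
T(x):=\begin{cases}\homc{T^r,G^x}&\text{if }x\in V_G,\\ \homc{T^r,H^x}&\text{if }x\in V_H,\end{cases}
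\qquad\qquad T(A):=\sum_{x\in A}T(x).
\]
In particular, $T(V_G)=\homc{T,G}$ and $T(V_H)=\homc{T,H}$. From now on we usually leave the root implicit.

\paragraph{\boldmath The $\FWL$-test.}
In round $d$ the test gives each $x\in V$ a label $\chi^{(d)}(x)$, where
\begin{align*}
\chi^{(0)}(x)&:=\bigl(\chi(x),\,(P(x))_{P\in\F}\bigr),\\
\chi^{(d+1)}(x)&:=\bigl(\chi^{(d)}(x),\,\ldbl\chi^{(d)}(u)\mid u\in N(x)\rdbl\bigr).
\end{align*}
Double braces denote multisets. We omit the injective hash function that is usually applied to these pairs. Two vertices are \emph{indistinguishable in round $d$} if they have the same label $\chi^{(d)}$. The graphs $G$ and $H$ are \emph{indistinguishable in round $d$} if $V_G$ and $V_H$ carry the same multiset of these labels. Without mention of a round, \emph{indistinguishable} means indistinguishable in all rounds. Stopping the test once it stabilises gives the same notion, as we recall in Appendix~\ref{app:stop}.

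\paragraph{Pattern trees.}
If the roots of $S$ and $T$ have the same label, their \emph{join} $S\star T$ is formed from disjoint copies of $S$ and $T$ by merging the two roots. An \emph{$\F$-pattern tree} consists of a rooted labelled tree, its \emph{backbone}, with finitely many copies of patterns from $\F$ attached. Each copy is attached by merging its root with a backbone vertex of the same label. The root and the \emph{depth} of a pattern tree are those of its backbone. An unrooted pattern tree is obtained by forgetting the root.

Let $\T_d$ be the set of rooted $\F$-pattern trees of depth at most $d$. It is closed under joins. We write $\bullet_a$ for the one-vertex tree with label $a$, and $a{\to}T$ for the result of adding to $T$ a new root, labelled $a$ and adjacent to the old root only. Taking a pattern tree apart at its root shows that
\begin{itemize}
\item every tree in $\T_0$ is a join of some $\bullet_a$ with patterns from $\F$; and
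\item every tree in $\T_{d+1}$ is a join of a tree in $\T_0$ with trees $a{\to}T$, where $T\in\T_d$.
\end{itemize}

\paragraph{Counting homomorphisms.}
The count $\bullet_a(x)$ is $1$ if $\chi(x)=a$, and $0$ otherwise. Moreover, for all $x\in V$,
\begin{align}
S(x)\,T(x)&=\begin{cases}(S\star T)(x)&\text{if the roots of $S$ and $T$ have the same label,}\\0&\text{otherwise,}\end{cases}\label{eq:join}\\
(a{\to}T)(x)&=\bullet_a(x)\cdot T\bigl(N(x)\bigr).\label{eq:edge}
\end{align}
Identity~\eqref{eq:join} holds because the two parts of a join are mapped independently once the root is sent to $x$, and because roots with different labels cannot both be sent to $x$. Identity~\eqref{eq:edge} sorts the homomorphisms by the image of the old root.

\section{\boldmath Expressive Power of the $\FWL$-test}\label{sec:power}

\subsection{\boldmath Characterisation by $\F$-pattern trees}
The following is Theorem~1 of \citet{BGRR21}, in the stronger round-by-round form established in their appendix.

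\begin{theorem}\label{thm:char}
Let $\F$ be any set of patterns, let $G$ and $H$ be graphs, and let $d\ge0$.
\begin{enumerate}
\item[(a)] Vertices $v\in V_G$ and $w\in V_H$ are indistinguishable by $\FWL$ in round $d$ if and only if $\homc{T^r,G^v}=\homc{T^r,H^w}$ for all rooted $\F$-pattern trees $T^r$ of depth at most $d$.
\item[(b)] The graphs $G$ and $H$ are indistinguishable by $\FWL$ in round $d$ if and only if $\homc{T,G}=\homc{T,H}$ for all unrooted $\F$-pattern trees $T$ of depth at most $d$.
\end{enumerate}
Both equivalences also hold with no bound on the number of rounds or on the depth.
\end{theorem}

\subsection{From equal sums to a matching}
We treat single vertices, neighbourhoods and whole graphs alike, as subsets of $V$. For $A,B\subseteq V$ we write
\[
A\sim_d B\qquad\text{if}\qquad T(A)=T(B)\ \text{ for all }T\in\T_d,
\]
and we abbreviate $\{x\}\sim_d\{y\}$ to $x\sim_d y$. The theorem rests on one lemma.

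\begin{lemma}\label{lem:match}
For all $A,B\subseteq V$ and $d\geq 0$, we have $A\sim_d B$ if and only if there is a bijection $\beta:A\to B$ such that $x\sim_d\beta(x)$ for all $x\in A$.
\end{lemma}

The idea is to pick a tree $T$ whose count is not constant on $A\cup B$, and to look at the set $Z$ where that count is largest. Joining many copies of $T$ to a tree $S$ does not increase the depth beyond $d$, and it makes the vertices outside $Z$ negligible. Hence $A$ and $B$ have the same totals inside $Z$, and therefore also outside $Z$. The two parts can then be matched separately.

For example, consider unlabelled graphs and $\F=\{K_3\}$. Let $T$ be a single edge and $S$ the triangle, so that $T(x)$ is the degree of $x$. Suppose that the pairs $(T(x),S(x))$ are $(2,2)$ and $(3,0)$ on $A$, and $(2,0)$ and $(3,2)$ on $B$. Neither $S$ nor $T$ separates $A$ from $B$. However, $Z$ consists of the two vertices of degree three, and $S$ differs on them. Joining $p\geq1$ copies of $T$ to $S$ exposes this difference: the totals become $2\cdot2^p$ on $A$ and $2\cdot3^p$ on $B$.

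Applied to two neighbourhoods, Lemma~\ref{lem:match} shows that the relations $\sim_d$ obey the same recursion as the $\FWL$-test. This gives part~(a) of the theorem. Applied to $V_G$ and $V_H$, it gives part~(b).

\section{A Comparison with Earlier Proofs}\label{sec:compare}

\paragraph{The original proof.}
\citet{BGRR21} prove four implications separately. To pass from counts to vertex labels, they strengthen the induction hypothesis so that finitely many trees suffice, and assign a vector of counts to every label class. They then choose a class whose vector has maximal support, exclude the empty support, and use Lemma~4.1 of \citet{Grohe20} to find exponents that make certain monomials distinct. Finally they invert a Vandermonde matrix. The argument is run a second time for graphs. Lemma~\ref{lem:match} replaces all of these steps.

\paragraph{Proofs by unfolding.}
For ordinary trees, \citet{DGR18} identify labels with tree unfoldings, express homomorphism counts through an infinite matrix indexed by trees, and factor this matrix into triangular ones. \citet{DJR21} and \citet{Comer24} also pass through unfoldings and a Lov\'asz-type counting theorem. Our proof counts homomorphisms into $G$ and $H$ only.

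\paragraph{Proofs by interpolation.}
\citet{Dvorak10} translates formulas of counting logic into linear combinations of graphs. The logic can be removed, and doing so gives the shortest alternative that we know. One passes to the real span of the count functions, as in \citet{GRS22}, and checks that it is an algebra. One then selects trees that separate the classes of $\sim_d$, and obtains the indicator function of each class by polynomial interpolation. Equivalently, one solves Vandermonde systems \citep{CG20}, or proves Dedekind's theorem about arbitrary linear relations.

Our proof needs no span, no separating family and no linear independence statement. Each step uses one non-constant count, and turns a pair of vertex sets into two smaller pairs of the same kind. The algebraic arguments do yield more in other respects: they work over any field of characteristic zero, and they bound the number of joined copies by the number of vertices. Theorem~\ref{thm:char} requires neither.

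\section{Conclusion}
The characterisation of $\FWL$ by pattern trees follows from two counting identities and the dominance of the largest term in a sum of high powers. Lemma~\ref{lem:match} uses nothing about $\T_d$ except that it contains the one-vertex trees and is closed under joins. Its proof therefore applies unchanged to any other class of rooted graphs with these two properties.

\appendix
\section*{Appendix}

\section{Proofs of Section~\ref{sec:power}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:match}}

\noindent\fbox{$\Longleftarrow$}
For each $T\in\T_d$, sum the equalities $T(x)=T(\beta(x))$ over $x\in A$.

\medskip
\noindent\fbox{$\Longrightarrow$}
Let $A\sim_d B$. We find $\beta$ by induction on $|A\cup B|$. There is nothing to prove if $A\cup B=\emptyset$.

Suppose first that every $T\in\T_d$ is constant on $A\cup B$. Then all vertices of $A\cup B$ have the same label $a$, so $|A|=\bullet_a(A)=\bullet_a(B)=|B|$, and any bijection will do.

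Otherwise, choose $T\in\T_d$ that is not constant on $A\cup B$. Let $m>0$ be its maximum there, and let $Z:=\{x\in A\cup B\mid T(x)=m\}$. Take any $S\in\T_d$ and any integer $p\ge1$. By~\eqref{eq:join}, the function $x\mapsto S(x)T(x)^p$ is either zero or the count of a tree in $\T_d$. It therefore has the same sum over $A$ as over $B$. Dividing by $m^p$, we get
\[
\sum_{x\in A}S(x)\Bigl(\frac{T(x)}{m}\Bigr)^{p}=\sum_{x\in B}S(x)\Bigl(\frac{T(x)}{m}\Bigr)^{p}.
\]
Letting $p\to\infty$ gives $S(A\cap Z)=S(B\cap Z)$. Subtracting this from $S(A)=S(B)$ gives $S(A\setminus Z)=S(B\setminus Z)$. As $S$ was arbitrary,
\[
A\cap Z\sim_d B\cap Z\qquad\text{and}\qquad A\setminus Z\sim_d B\setminus Z.
\]
Since $Z$ is a nonempty proper subset of $A\cup B$, the induction hypothesis applies to both pairs. The two bijections together form $\beta$.\qed

\subsection{Proof of Theorem~\ref{thm:char}}
We prove by induction on $d$ that, for all $x,y\in V$,
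\begin{equation}\label{eq:vertex}
x\sim_d y\iff\chi^{(d)}(x)=\chi^{(d)}(y).
\end{equation}
Once \eqref{eq:vertex} holds for some $d$, Lemma~\ref{lem:match} gives, for that $d$ and all $A,B\subseteq V$,
\begin{equation}\label{eq:set}
A\sim_d B\iff\ldbl\chi^{(d)}(x)\mid x\in A\rdbl=\ldbl\chi^{(d)}(y)\mid y\in B\rdbl.
\end{equation}

\noindent\underline{Base case.}
The set $\T_0$ consists of the trees $\bullet_a$, the patterns in $\F$, and their joins. So, by~\eqref{eq:join}, $x\sim_0y$ holds exactly when $\chi(x)=\chi(y)$ and $P(x)=P(y)$ for all $P\in\F$. This says that $\chi^{(0)}(x)=\chi^{(0)}(y)$.

\medskip
\noindent\underline{Inductive step.}
The set $\T_{d+1}$ consists of the trees in $\T_d$, the trees $a{\to}T$ with $T\in\T_d$, and their joins. Hence
\begin{align*}
x\sim_{d+1}y
&\iff x\sim_d y\ \text{ and }\ (a{\to}T)(x)=(a{\to}T)(y)\text{ for all $a$ and all $T\in\T_d$}\\
&\iff x\sim_d y\ \text{ and }\ N(x)\sim_d N(y)\\
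&\iff \chi^{(d+1)}(x)=\chi^{(d+1)}(y).
\end{align*}
The first equivalence follows from~\eqref{eq:join}. The second follows from~\eqref{eq:edge}, because $x\sim_d y$ implies $\chi(x)=\chi(y)$. The third follows from \eqref{eq:vertex} and \eqref{eq:set} for $d$, and the definition of $\chi^{(d+1)}$.

\medskip
Part~(a) is now \eqref{eq:vertex}, and part~(b) is \eqref{eq:set} with $A=V_G$ and $B=V_H$. Requiring these for every $d$ gives the last assertion.\qed

\section{Variants of the Test}
Neither of the following remarks is used in Appendix~\ref{app:proofs}.

\subsection{Stopping at the stable labelling}\label{app:stop}
\citet{BGRR21} stop the test in the first round that leaves the partition into label classes unchanged. We check that this does not affect indistinguishability.

Let $W$ be one of $V_G$, $V_H$ and $V$. Each label determines the previous label of its vertex, so the partition of $W$ in each round refines the previous partition. It is also determined by the previous partition. Thus, once it is unchanged for one round, it never changes again. This settles the case of two vertices in one graph, and the case in which the test runs on both graphs together.

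Suppose instead that the test runs on $G$ and $H$ separately. If their label multisets agree in all rounds, then so do their numbers of classes. The two runs then stop in the same round with the same multiset. Conversely, suppose that both stop in round $d$ with the same multiset. Then the multisets agree in all earlier rounds too. So $V$ has as many classes as $V_G$ in rounds $d-1$ and $d$, and the partition of $V$ is stable. Each of its classes has equally many vertices in $G$ and in $H$, so the multisets agree in all later rounds.

\subsection{Directed graphs with edge labels}
For such graphs, a vertex $x$ has a neighbourhood $N_\tau(x)$ for each \emph{type} $\tau$, that is, for each choice of an edge label and a direction. The test records one multiset per type, and every backbone edge has a type. Identity~\eqref{eq:edge} then holds for each $\tau$, with a new edge of type $\tau$ and with $N_\tau$ in place of $N$. In the inductive step above, the condition $N(x)\sim_d N(y)$ becomes $N_\tau(x)\sim_d N_\tau(y)$ for all $\tau$. Nothing else changes, so Theorem~\ref{thm:char} holds in this setting as well.

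\end{document}
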